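\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\allowdisplaybreaks[3]
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ep{\epsilon}
\def\la{\lambda}
\def\lah{{\hat\lambda}}
\def\Psih{{\widehat\Psi}}
\def\thh{{\widehat\theta}}
\def\beh{{\widehat\beta}}
\def\Nc{{\cal N}}
\def\Pc{{\cal P}}
\def\Dc{{\cal D}}
\def\Rc{{\cal R}}
\def\tr{{\rm tr\,}}
\def\err{{\rm err}}
\def\re{{\rm Re\,}}

\begin{document}
\title{Exponential Upper and Lower Bounds on the Coverage Error of Corrected Empirical Bayes Confidence Regions in a Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence ellipsoid centered at the empirical best linear unbiased predictor can be calibrated by multiplying its critical value by a data-dependent factor.
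In the multivariate Fay-Herriot model with $m$ areas and an unstructured covariance matrix $\Psi$ of random effects, Ito and Kubokawa proposed such a factor for reducing the coverage error to $o(m^{-1})$.
We determine how far corrections of this kind can go, for fixed dimension, regular designs and bounded $\Psi$.
Let $\la$ be the smallest eigenvalue of $\Psi$.
For one of their positive-definite estimators of $\Psi$, we construct a bounded factor whose coverage error is at most $C\exp(-cm\la^2)$.
Conversely, let $\la\geq m^{-1/2}$ and let the estimator have sub-Gaussian deviations.
Then every region contained in a fixed multiple of the naive ellipsoid, whatever its shape, has coverage error at least $\exp(-Cm\la^2)$ somewhere between $\Psi$ and $2\Psi$.
The two exponents agree up to a constant factor.
In particular, no such region is exact for large $m$, and second-order accuracy can be made uniform down to $\la$ of order $\{(\log m)/m\}^{1/2}$ but not below it.
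The results also hold for the difference of two small area means.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) and its multivariate version due to Fay (1987) combine noisy survey estimates from $m$ areas through a regression with random effects.
When the covariance matrix $\Psi$ of the random effects is known, the best linear unbiased predictor and its mean squared error matrix give an exact confidence ellipsoid for the mean of an area.
Substituting an estimator for $\Psi$ gives the naive empirical Bayes region around the empirical best linear unbiased predictor (EBLUP).
Its coverage error is of order $m^{-1}$.

\medskip
The reduction of this error has been studied since Cox (1975) and Morris (1983).
In the univariate case, second-order accuracy was obtained analytically by Datta, Ghosh, Smith and Lahiri (2002), Diao, Smith, Datta, Maiti and Opsomer (2014) and Yoshimori and Lahiri (2014).
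It was obtained through the bootstrap by Chatterjee, Lahiri and Li (2008) and Chen, Hirose and Lahiri (2024).
Calibration can be iterated (Beran, 1990), and Hall and Maiti (2006) reached the error $O(m^{-3})$ with a double bootstrap.
In the multivariate case, Ito and Kubokawa (2018) proposed a positive-definite estimator of $\Psi$ and a second-order Bartlett-type correction of the critical value.
Saegusa, Sugasawa and Lahiri (2020) gave bootstrap intervals for linear combinations.
All these rates are polynomial in $m$.
The direct region and the intervals of Burris and Hoff (2018) are exact, but they keep their level for every fixed value of the area mean and do not approach the Bayes region.
We are not aware of an exponential rate for corrected empirical Bayes regions, or of a lower bound on their coverage error.

\medskip
In this paper, we ask how small the error can be made if the center and the shape of the ellipsoid are kept and the critical value is chosen freely.
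Ito and Kubokawa (2018) observed that their correction is unstable when the estimate of $\Psi$ is nearly singular, so we also follow the dependence on the smallest eigenvalue $\la$ of $\Psi$.
For fixed dimension, regular designs, bounded $\Psi$, bounded corrections and $\la\geq m^{-1/2}$, we show that the smallest worst-case error over the matrices between $\Psi$ and $2\Psi$ lies between
$$
\exp(-Cm\la^2)\quad\text{and}\quad C\exp(-cm\la^2).
$$
The upper bound is proved for one member of the family of estimators of Ito and Kubokawa.
It is attained by a single correction for all $\la$, and with high probability this correction changes the volume only by a factor $1+O(1/(m\la^2))$.
The lower bound holds for all estimators with sub-Gaussian deviations and all regions inside a fixed multiple of the naive ellipsoid.
We do not determine the best constant in the exponent.
The construction serves to show what is attainable, and is not proposed as a numerical method.

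\medskip
Two arguments are needed.
For the upper bound, we make about $m\la^2$ successive corrections, in the spirit of the series of Welch (1947) for the Behrens-Fisher problem.
Each correction uses the integration by parts of Stein (1981); see Wijsman (1958) for an early use of differential operators in constructing similar tests.
We arrange that a step gains a factor $m^{-1}$ and costs only one derivative.
The steps can then be controlled on shrinking complex domains, as in the averaging theorem of Neishtadt (1984).
For the lower bound, we continue the coverage probability analytically in one eigenvalue of $\Psi$, a device which goes back to Linnik (1968).
After a negligible truncation, the coverage probability is purely imaginary at a negative eigenvalue.
It therefore cannot be too close to $1-\al$ on an interval of positive eigenvalues.

\medskip
Section \ref{sec:model} describes the model and the estimators.
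The correction is constructed in Section \ref{sec:upper}, and the lower bounds are given in Section \ref{sec:lower}.
Section \ref{sec:diff} treats the difference of two means.
The longer proofs are collected in the Appendix.

\section{Multivariate Fay-Herriot Model and Empirical Bayes Confidence Regions}
\label{sec:model}

For $i=1,\ldots,m$, we observe the $k$-variate vectors
$$
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\be+v_i,
$$
where $v_i\sim\Nc_k(0,\Psi)$ and $\varepsilon_i\sim\Nc_k(0,D_i)$ are all independent.
The matrices $X_i$ and $D_i$ are known, while $\be\in\mathbb{R}^s$ and the positive-definite matrix $\Psi$ are unknown.
Let $y$ and $X$ be the stacked versions of the $y_i$ and $X_i$, and let $D$ be block diagonal with blocks $D_i$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\la(A)$ for the smallest eigenvalue of $A$.
Inequalities between symmetric matrices are in the Loewner order.

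\medskip
The following conditions are assumed throughout, with positive constants not depending on $m$.

\medskip
(C1)\ $k$ and $s$ are fixed.

\smallskip
(C2)\ ${\underline d}I_k\leq D_i\leq{\overline d}I_k$ for all $i$.

\smallskip
(C3)\ $\|X_i\|\leq C_X$ for all $i$, and $X^\top X/m\geq C_X^{-1}I_s$.

\medskip
\noindent
Fix $\al\in(0,1)$ and $L>0$, and let $\Pc_L=\{\Psi: 0<\Psi\leq LI_k\}$.
The letters $c$, $C$ and $m_0$ denote positive constants which may change from line to line.
Unless stated otherwise, they depend only on $\al$, $L$ and the constants in (C1)-(C3).

\medskip
For a nonnegative-definite matrix $A$, put $V(A)=I_m\otimes A+D$ and $J_a(A)=D_a(A+D_a)^{-1}X_a$, and define
\begin{align*}
\beh(A)&=\{X^\top V(A)^{-1}X\}^{-1}X^\top V(A)^{-1}y,\\
\thh_a(A)&=A(A+D_a)^{-1}y_a+J_a(A)\beh(A),\\
G_{1a}(A)&=A-A(A+D_a)^{-1}A,\\
H_a(A)&=G_{1a}(A)+J_a(A)\{X^\top V(A)^{-1}X\}^{-1}J_a(A)^\top.
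\end{align*}
For $A>0$, we have $G_{1a}(A)=(A^{-1}+D_a^{-1})^{-1}$.
We use the standard fact (Ito and Kubokawa, 2018, Lemma 2) that
\begin{equation}
\thh_a(\Psi)-\theta_a\sim\Nc_k(0,H_a(\Psi)),\quad\text{independently of the least squares residuals.}
\label{eqn:indep}
\end{equation}
For an estimator $\Psih$ and a critical value $q$, the Mahalanobis ellipsoid around the EBLUP is
$$
CR(q)=\big\{\thh_a(\Psih)+H_a(\Psih)^{1/2}v:\ |v|^2\leq q\big\}.
$$
Let $x$ be the $1-\al$ quantile of the $\chi_k^2$ distribution, and let $f$ be the $\chi_k^2$ density at $x$.
The naive region is $CR(x)$, and a corrected region is $CR((1+h)x)$ for a statistic $h$.
For any confidence region $R$, assumed jointly measurable in $y$ and $\theta_a$, the coverage error is
$$
\err(R;\be,\Psi)=P_{\be,\Psi}(\theta_a\in R)-(1-\al).
$$

\medskip
We next recall the estimators of Ito and Kubokawa (2018).
Let $e_i$ be the ordinary least squares residuals, and let $\Psih_0=m^{-1}\sum_i(e_ie_i^\top-D_i)$.
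Its bias ${\rm Bias}(\Psi)$ is an affine function of $\Psi$ with coefficients of order $m^{-1}$.
Put
$$
\Psih^{PR}=\Psih_0-{\rm Bias}(\Psih_0),\qquad \hat a=\tr(\Psih^{PR})/(mk),\qquad S=\Psih^{PR}-\hat aI_k.
$$
If $S=\sum_i\ell_iu_iu_i^\top$ is a spectral decomposition, their positive-definite estimators have the form
\begin{equation}
\Psih={1\over2}\sum_{i=1}^k\Big(\ell_i+\sqrt{\ell_i^2+\hat b_i}\Big)u_iu_i^\top.
\label{eqn:Psih}
\end{equation}
We consider two choices:
$$
{\rm (a)}\ \ \hat b_i=1/m,\qquad\qquad {\rm (b)}\ \ \hat b_i=\max(4\hat a\ell_i,\,1/m).
$$
They recommend (b) in order to reduce the bias.
Our upper bound uses (a), because the argument needs analyticity and absorbs the bias automatically.
The lower bounds cover both choices.
The main one needs only the following condition.

\medskip
(E)\ $\Psih$ is nonnegative definite, and there are constants $c_0,C_0>0$ such that
$P_{\be,\Psi}(\|\Psih-\Psi\|>t)\leq C_0\exp(-c_0mt^2)$ for all $0<t\leq1$, all $\be$ and all $\Psi\in\Pc_{2L}$.

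\begin{lem}
\label{lem:dev}
The estimator $(\ref{eqn:Psih})$ satisfies {\rm (E)} under either of the choices {\rm (a)} and {\rm (b)}.
The inequality in {\rm (E)} also holds for $S$.
\end{lem}

The proof is in the Appendix.

\section{Confidence Region with Exponentially Accurate Coverage Probability}
\label{sec:upper}

In this section, $\Psih$ is given by (\ref{eqn:Psih}) with choice (a), and $m\geq m_0$.
The critical value will be a function of the residuals of the areas other than $a$.

\medskip
The subscript $(a)$ indicates that area $a$ is deleted.
Let the $n=k(m-1)-s$ columns of $K$ be an orthonormal basis of the orthogonal complement of the column space of $X_{(a)}$.
Then
$$
z=m^{-1/2}K^\top y_{(a)}\sim\Nc_n(0,\Sigma(\Psi)/m),\qquad \Sigma(A)=K^\top V_{(a)}(A)K.
$$
Let $\tilde e_i$, $i\neq a$, be the blocks of the residual vector $\sqrt mKz$.
The mean of $m^{-1}\sum_{i\neq a}(\tilde e_i\tilde e_i^\top-D_i)$ is an affine function of $\Psi$ whose coefficients differ from those of the identity by $O(m^{-1})$.
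Applying the inverse of this function to the statistic gives an exactly unbiased estimator $T(z)$ of $\Psi$.
We identify a symmetric matrix with the vector of its $p=k(k+1)/2$ upper triangular entries.
Then
$$
T_l(z)=z^\top Q_lz+\text{constant},\qquad Q_l=Q_l^\top,\quad \|Q_l\|\leq C,\qquad l=1,\ldots,p.
$$
Since $\tr T(z)=\{1+O(m^{-1})\}|z|^2+O(1)$, we have $|z|\leq C$ whenever $T(z)\in\Pc_{2L}$.
With $\de=\Psi-T(z)$, Gaussian integration by parts and unbiasedness give
\begin{equation}
E[\de_l\,g(z)]+{1\over m}E\big[\{\Sigma(\Psi)Q_lz\}^\top\nabla g(z)\big]=0
\label{eqn:stein}
\end{equation}
for every smooth function $g$ with compact support.

\medskip
We now regard $\de$ and $z$ as free variables, with $\Psi=T(z)+\de$.
For an analytic function $U(\de,z)$, define
$$
\Delta_lU={U(\de_1,\ldots,\de_l,0,\ldots,0,z)-U(\de_1,\ldots,\de_{l-1},0,\ldots,0,z)\over\de_l},
$$
so that $U-U(0,z)=\sum_l\de_l\Delta_lU$, and let
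\begin{equation}
\Rc U={1\over m}\sum_{l=1}^p\{\Sigma(T(z)+\de)Q_lz\}^\top
\Big\{\nabla_z-2\sum_{l'=1}^pQ_{l'}z{\partial\over\partial\de_{l'}}\Big\}\Delta_lU.
\label{eqn:R}
\end{equation}
The operator in large braces is the gradient in $z$ for fixed $\Psi$.
By (\ref{eqn:stein}), the function $U-U(0,z)+\Rc U$ thus has mean zero, apart from a boundary term which we bound in the Appendix.
An error $U$ in the conditional coverage probability can therefore be replaced by $U(0,z)-\Rc U$.
The first term is observable and can be offset by moving the critical value.
The second term carries a factor $m^{-1}$.

\medskip
To carry this out, let $\tilde\be(\Psi)$ be the generalized least squares estimator based on $y_{(a)}$, and put
\begin{align*}
\xi&=\Omega(\Psi)^{-1/2}\{y_a-X_a\tilde\be(\Psi)\},\\
\Omega(A)&=A+D_a+X_a\{X_{(a)}^\top V_{(a)}(A)^{-1}X_{(a)}\}^{-1}X_a^\top.
\end{align*}
Then $\xi\sim\Nc_k(0,I_k)$, independently of $z$.
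For $j=0,1,\ldots$, define the truncated conditional coverage probability
$$
\Pi_j(q;\de,z)=P_\Psi\big\{\theta_a\in CR(q),\ |\xi|^2\leq\sqrt m+8j\ \big|\ z\big\},\qquad \Psi=T(z)+\de.
$$
It does not depend on $\be$, and it is given explicitly in (\ref{eqn:Pi}) below.
Starting from $q_0=x$ and $U_0=\Pi_0(x;\de,z)-(1-\al)$, we set
\begin{equation}
\begin{split}
q_{j+1}(z)&=q_j(z)-U_j(0,z)/f,\\
U_{j+1}(\de,z)&=\Pi_{j+1}(q_{j+1}(z);\de,z)-\Pi_j(q_j(z);\de,z)+U_j(0,z)-\Rc U_j(\de,z).
\end{split}
\label{eqn:rec}
\end{equation}

\medskip
The next two lemmas show for how long the recursion can be run.
Fix a real $z_0$ with $T(z_0)\in\Pc_{2L}$, let $\lah=\la(T(z_0))$, and write
$$
\Dc(r)=\{(\de,z)\in\mathbb{C}^p\times\mathbb{C}^n:\ \max_l|\de_l|<r,\ |z-z_0|<r\}.
$$
The constants in the lemmas do not depend on $z_0$.

\begin{lem}
\label{lem:hol}
There is a positive constant $\ep\leq\min(1,x/2,1/L)$ with the following property.
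If $m\lah^2\geq\ep^{-2}$ and $0\leq j\leq\ep m\lah^2$, then $\Pi_j$ and $\Pi_{j+1}$ extend holomorphically to $\{|q-x|<\ep\}\times\Dc(\ep\lah)$, where they satisfy
\begin{align*}
|\Pi_j-(1-\al)|&\leq1, & |\partial\Pi_j/\partial q-f|&\leq f/4,\\
|\Pi_{j+1}-\Pi_j|&\leq C4^{-j}/m, & |\Pi_0(x;0,z)-(1-\al)|&\leq C/(m\lah^2).
\end{align*}
\end{lem}

\begin{lem}
\label{lem:iter}
There is a positive constant $\gamma\leq\ep^2$ with the following property.
If $J=\lfloor\gamma m\lah^2\rfloor\geq1$, then $(\ref{eqn:rec})$ defines holomorphic functions $q_j$ and $U_j$ on $\Dc(\ep\lah/4)$ for $j\leq J$.
On this set, $|q_j-x|<\ep$, $|U_0|\leq1$ and
$$
|U_j|+|q_j-q_{j-1}|\leq{C2^{-j}\over m\lah^2},\qquad 1\leq j\leq J.
$$
\end{lem}

At real points, the recursion involves only the real functions $\Pi_j$ and their derivatives.
The values of $q_j$ and $U_j$ there do not depend on the choice of $z_0$.
We stop after
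$$
N(z)=\begin{cases}\lfloor\gamma m\,\la(T(z))^2\rfloor&\text{if }T(z)\in\Pc_{2L},\\ 0&\text{otherwise}\end{cases}
$$
steps, and define the correction $\hat h$ and the corrected region $CR^*$ by
$$
(1+\hat h)x=q_{N(z)}(z),\qquad CR^*=CR((1+\hat h)x).
$$
The statistic $\hat h$ is nonrandomized and translation invariant.
The two lemmas and the following theorem are proved in the Appendix.

\begin{thm}
\label{thm:upper}
Assume {\rm (C1)}-{\rm (C3)}, and let $\Psih$ be given by $(\ref{eqn:Psih})$ with choice {\rm (a)}.
Let $m\geq m_0$.
Then $|\hat h|\leq1/2$, and for all $\be$ and all $\Psi\in\Pc_L$, with $\la=\la(\Psi)$,
$$
|\err(CR^*;\be,\Psi)|\leq Ce^{-cm\la^2},\qquad
P_{\be,\Psi}\Big(|\hat h|>{C\over m\la^2}\Big)\leq Ce^{-cm\la^2}.
$$
\end{thm}

The volume of $CR^*$ is $(1+\hat h)^{k/2}$ times that of the naive region.
For fixed $\Psi$, exponential accuracy thus costs a relative change of $O_p(m^{-1})$ in volume, the same order as for the second-order correction.

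\section{Lower Bounds on the Coverage Error}
\label{sec:lower}

We use two facts from complex analysis.
The first is the two-constants theorem (Ransford, 1995, Section 4.3).
Let $G\subset\mathbb{C}$ be a bounded domain, $I\subset G$ a closed segment of positive length and $G_0\subset G$ a compact set.
Then there is $\kappa=\kappa(G,I,G_0)\in(0,1)$ such that every bounded holomorphic function $g$ on $G$ satisfies
\begin{equation}
\sup_{G_0}|g|\leq\big(\sup_I|g|\big)^\kappa\big(\sup_G|g|\big)^{1-\kappa}.
\label{eqn:two}
\end{equation}
The second concerns normal distributions with a complex variance.

\begin{lem}
\label{lem:gauss}
Let $\Sigma_0>0$ and $\Sigma_1\geq0$, and let $\omega_j$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$.
The probability of a fixed Borel set under $\Nc(\mu,\Sigma_0+t\Sigma_1)$ extends holomorphically to $\{t:\re(1+t\omega_j)>1/2\text{ for all }j\}$.
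The extension is real for real $t$, and its modulus is at most $\exp(|t|^2\sum_j\omega_j^2)$.
\end{lem}

{\bf Proof}.\ \ 
After an affine change of variables not depending on $t$, the density is a product of univariate normal densities with variances $1+t\omega_j$.
Each factor is holomorphic in its variance $\sigma$ for $\re\sigma>0$, is locally uniformly dominated there, and satisfies
\begin{equation}
\int\big|(2\pi\sigma)^{-1/2}e^{-\zeta^2/(2\sigma)}\big|\,d\zeta=\Big({|\sigma|\over\re\sigma}\Big)^{1/2}.
\label{eqn:L1}
\end{equation}
For $\sigma=1+t\omega_j$, this is at most $(1+4|t|^2\omega_j^2)^{1/4}\leq\exp(|t|^2\omega_j^2)$.
\hfill$\Box$

\medskip
We apply the lemma to the conditional distribution
\begin{equation}
y\mid v_a\ \sim\ \Nc_{km}\big(X\be+\iota\otimes v_a,\ (I_m-\iota\iota^\top)\otimes\Psi+D\big),
\label{eqn:cond}
\end{equation}
where $\iota$ is the $a$-th coordinate vector of $\mathbb{R}^m$.
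Given $\Psi>0$, let $u$ be a unit eigenvector for $\la=\la(\Psi)$, and let
$$
\Psi_t=\Psi+(t-\la)uu^\top.
$$
The following inequality holds for every confidence region.
It says that a region can be very accurate only if it sometimes covers area means far from the regression.

\begin{prp}
\label{prp:any}
Assume {\rm (C2)}, and let $0<\rho\leq1$.
There is a constant $C$ depending only on $\al$, $\rho$ and ${\underline d}$ such that, for every region $R$, every $m$, $\be$ and $w>0$, and every $\Psi>0$ with $\la\leq{\underline d}/6$,
\begin{align*}
\max_{\la\leq t\leq(1+\rho)\la}\Big\{|\err(R;\be,\Psi_t)|&+P_{\be,\Psi_t}\big(\theta_a\in R,\ |u^\top v_a|>w\big)\Big\}\\
&\geq\exp\{-C(1+m\la^2+w^2/\la)\}.
\end{align*}
\end{prp}

{\bf Proof}.\ \ 
Under $\Psi_t$, the variable $\zeta=u^\top v_a$ has the distribution $\Nc(0,t)$.
It is independent of $v_a-\zeta u$, whose distribution does not involve $t$.
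Let $\pi(\zeta,t)$ be the conditional probability of $\theta_a\in R$ given $\zeta$.
Apply Lemma \ref{lem:gauss} to (\ref{eqn:cond}) with $\Sigma_1=(I_m-\iota\iota^\top)\otimes uu^\top$ and $\Sigma_0\geq{\underline d}I$, and integrate over $v_a-\zeta u$.
This shows that $\pi(\zeta,t)$ is holomorphic for $\re t>-{\underline d}/2$, is real for real $t$, and is bounded in modulus by $\exp(m|t|^2/{\underline d}^2)$.

For $t>0$, we have
$$
F(t):=P_{\be,\Psi_t}(\theta_a\in R,\ |\zeta|\leq w)=(2\pi t)^{-1/2}\int_{-w}^we^{-\zeta^2/(2t)}\pi(\zeta,t)\,d\zeta.
$$
The integral is holomorphic in the annulus $\la/2<|t|<3\la$, and is real at $t=-\la$.
Hence $F^2$ extends to a single-valued holomorphic function on this annulus, and $F^2(-\la)\leq0$.
Moreover, $|F^2(t)|\leq\exp(2w^2/|t|+2m|t|^2/{\underline d}^2)$.

Let $g(t)=F^2(\la t)-(1-\al)^2$ on $G=\{1/2<|t|<3\}$.
Then
$$
|g(-1)|\geq(1-\al)^2,\qquad \log\sup_G|g|\leq C(1+m\la^2+w^2/\la).
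$$
On $I=[1,1+\rho]$, we have $|g(t)|\leq2|F(\la t)-(1-\al)|$, which is at most twice the maximum in the statement.
The result follows from (\ref{eqn:two}) with $G_0=\{-1\}$.
\hfill$\Box$

\medskip
When $\la$ is small, the EBLUP shrinks strongly in the direction $u$.
A region close to the EBLUP then makes the second term in Proposition \ref{prp:any} negligible.
This leads to our main lower bound.

\begin{thm}
\label{thm:lower}
Assume {\rm (C1)}-{\rm (C3)}, let $\Psih$ be any estimator satisfying {\rm (E)}, and fix $B>0$ and $0<\rho\leq1$.
Let $R$ be any region such that $R\subset CR(B)$.
Then, for $m\geq m_0$, every $\be$ and every $\Psi\in\Pc_L$ with $\la=\la(\Psi)\geq m^{-1/2}$,
$$
\sup_{\Psi\leq\Psi'\leq(1+\rho)\Psi}|\err(R;\be,\Psi')|\geq\exp(-Cm\la^2).
$$
Here $C$ and $m_0$ may also depend on $B$, $\rho$, $c_0$ and $C_0$.
\end{thm}

The region $R$ may have any shape, may depend on all the data and may be empty.
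In particular, the theorem covers every correction $h$ which is bounded above.
Combining it with Theorem \ref{thm:upper}, applied with $2L$ in place of $L$, gives the order of the optimal exponent.

\begin{cor}
\label{cor:opt}
Assume {\rm (C1)}-{\rm (C3)}, and let $\Psih$ be given by $(\ref{eqn:Psih})$ with choice {\rm (a)}.
For $m\geq m_0$ and $\Psi\in\Pc_L$ with $\la=\la(\Psi)\geq m^{-1/2}$,
$$
e^{-Cm\la^2}\leq\inf_{|h|\leq1/2}\ \sup_{\be,\ \Psi\leq\Psi'\leq2\Psi}\big|\err\big(CR((1+h)x);\be,\Psi'\big)\big|\leq Ce^{-cm\la^2},
$$
where the infimum is over statistics $h$.
Consequently, there are constants $c',C'>0$ such that a correction with $|h|\leq1/2$ and error $o(m^{-1})$ uniformly on $\{\Psi\in\Pc_L:\la(\Psi)\geq\la_m\}$ exists if $m\la_m^2\geq C'\log m$, and does not exist if $m\la_m^2\leq c'\log m$.
\end{cor}

For the last assertion, take $\Psi=\{c'(\log m)/m\}^{1/2}I_k$ with $c'=1/C$ in the lower bound.

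\medskip
The correction $h^*$ of Ito and Kubokawa (2018) can be very large when $\Psih$ is nearly singular, so Theorem \ref{thm:lower} does not apply to it directly.
However, their formula shows that $h^*\geq0$ whenever $x\geq k+2$, as at the $95\%$ level.
The next theorem covers it in this case, together with every correction bounded away from $-1$.

\begin{thm}
\label{thm:floor}
Assume {\rm (C1)}-{\rm (C3)}, and let $\Psih$ be given by $(\ref{eqn:Psih})$ with choice {\rm (a)} or {\rm (b)}.
Fix $b>0$, $0<\rho\leq1$ and $\Psi>0$.
Let $R$ be any region such that $R\supset CR(b)$.
Then, for $m\geq m_0$ and every $\be$,
$$
\max_{1\leq t\leq1+\rho}|\err(R;\be,t\Psi)|\geq e^{-Cm},
$$
where $C$ and $m_0$ may also depend on $b$, $\rho$ and $\Psi$.
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:floor} are proved in the Appendix.
They show that a bound on the critical value from either side rules out exactness for large $m$.
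Some restriction is needed, because a randomized critical value equal to $0$ with probability $\al$ and to $\infty$ otherwise gives exact coverage.

\section{Extension to the Difference of Two Small Area Means}
\label{sec:diff}

For $a\neq b$, the region of Ito and Kubokawa (2018) for $\theta_a-\theta_b$ is centered at $\thh_a(\Psih)-\thh_b(\Psih)$.
Its shape matrix is $H_{ab}(\Psih)$, where
$$
H_{ab}=G_{1a}+G_{1b}+(J_a-J_b)(X^\top V^{-1}X)^{-1}(J_a-J_b)^\top.
$$
Define $CR(q)$ with this center and this shape, and define the coverage error for the target $\theta_a-\theta_b$.

\begin{cor}
Under their respective assumptions, Theorems $\ref{thm:upper}$-$\ref{thm:floor}$ and Corollary $\ref{cor:opt}$ hold for $\theta_a-\theta_b$.
\end{cor}

{\bf Proof}.\ \ 
Statement (\ref{eqn:indep}) holds for the difference with $H_{ab}$.
In Section \ref{sec:upper}, delete both areas, and let $\xi\in\mathbb{R}^{2k}$ be the standardized vector formed from $y_a-X_a\tilde\be(\Psi)$ and $y_b-X_b\tilde\be(\Psi)$.
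In Section \ref{sec:lower}, replace $v_a$ by $(v_a-v_b)/\sqrt2\sim\Nc_k(0,\Psi)$, and replace $\iota$ by the corresponding unit contrast vector.
Then (\ref{eqn:cond}) remains valid.

Beyond (\ref{eqn:indep}), the proofs use three properties of $H_a$.
It is holomorphic and Lipschitz near bounded nonnegative-definite matrices, it is at least $G_{1a}$, and it is at most $C(A+I_k/m)$ for bounded $A$.
The matrix $H_{ab}$ has the same properties.
The bounds on the center follow by adding those for the two areas.
\hfill$\Box$

\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{lem:dev}}

Let $\zeta$ be a standard normal vector of dimension at most $km$, and let $Q$ be symmetric with $\|Q\|\leq C$.
After diagonalizing $Q$, Bernstein's inequality gives
\begin{equation}
P\big(|\zeta^\top Q\zeta-\tr Q|>mt\big)\leq2e^{-cmt^2},\qquad 0<t\leq1.
\label{eqn:bern}
\end{equation}
Each entry of $\Psih^{PR}$ and of $S$ has the form $\zeta^\top Q\zeta/m$ plus a constant, and has bias $O(m^{-1})$.
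Both matrices therefore satisfy the inequality in (E).

Suppose that both are within $t\leq1$ of $\Psi$.
Then $\hat b_i\leq C/m$ and $\ell_i\geq-t$, so that $\|\Psih-S\|\leq t+Cm^{-1/2}$ and $\|\Psih-\Psi\|\leq2t+Cm^{-1/2}$.
For $t=O(m^{-1/2})$, the inequality in (E) is trivial if $C_0$ is large.
Hence (E) holds for $\Psih$ after a change of constants.
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:hol}}

In this proof, the constants $c$ and $C$ do not depend on $\ep$.

\medskip
{\it Step 1: a formula for $\Pi_j$.}\ \ 
The statistic $\Psih$ and the vector $d=\thh_a(\Psih)-\thh_a(\Psi)$ are translation invariant.
We may thus subtract from $y$ the regression fitted to $y_{(a)}$ by ordinary least squares.
The data then become
\begin{equation}
y_{(a)}=\sqrt mKz,\qquad y_a=W(\Psi)z+\Omega(\Psi)^{1/2}\xi,
\label{eqn:data}
\end{equation}
where $W(A)=\sqrt mX_a\{X_{(a)}^\top V_{(a)}(A)^{-1}X_{(a)}\}^{-1}X_{(a)}^\top V_{(a)}(A)^{-1}K$.

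Let $T_0=T(z_0)$, $H_0=H_a(T_0)$ and $\Gamma(A)=H_0^{-1/2}H_a(A)H_0^{-1/2}$, and put
$$
\mu=\Gamma(\Psih)^{-1/2}H_0^{-1/2}d,\qquad \Lambda=\Gamma(\Psih)^{-1/2}\Gamma(\Psi)\Gamma(\Psih)^{-1/2}.
$$
The pair $(z,\xi)$ is a function of the least squares residuals of $y$.
By (\ref{eqn:indep}), the probability of $\theta_a\in CR(q)$ given $(z,\xi)$ is therefore
$$
\Phi(q,\mu,\Lambda)={q^{k/2}\over(2\pi)^{k/2}\det(\Lambda^{1/2})}\int_{|v|\leq1}
\exp\Big\{-{1\over2}(\sqrt qv-\mu)^\top\Lambda^{-1}(\sqrt qv-\mu)\Big\}dv.
$$
Thus
\begin{equation}
\Pi_j(q;\de,z)=E_\xi\big[\Phi(q,\mu,\Lambda)\,1\{|\xi|^2\leq\sqrt m+8j\}\big].
\label{eqn:Pi}
\end{equation}
The function $\Phi$ is holomorphic for $|q-x|<x$, $\|\Lambda-I_k\|<1$ and $\mu\in\mathbb{C}^k$.
For $|q-x|\leq x/2$ and $\|\Lambda-I_k\|\leq1/2$, it and its derivatives of order at most two are bounded by $Ce^{C|\mu|^2}$.
At $(x,0,I_k)$, we have $\Phi=1-\al$ and $\partial\Phi/\partial q=f$.

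\medskip
{\it Step 2: continuation of the matrix functions.}\ \ 
Consider complex symmetric matrices $A$ with $\|A-T_0\|\leq c_1\lah$, where $c_1$ is a small constant.
By (C2), (C3) and $\lah\leq2L$, the functions
$$
(A+D_i)^{-1},\quad m\{X^\top V(A)^{-1}X\}^{-1},\quad H_a(A),\quad W(A),\quad \Omega(A)^{1/2}
$$
are holomorphic on this ball, with norms and Lipschitz constants at most $C$.
Since $H_0\geq G_{1a}(T_0)\geq c\lah I_k$, we have
$$
\|\Gamma(A)-\Gamma(A')\|\leq C\|A-A'\|/\lah.
$$
In particular, $\|\Gamma(A)-I_k\|\leq1/2$ for small $c_1$, so $\Gamma(A)^{-1/2}$ is holomorphic and bounded.

For real $S>0$, choice (a) gives $\Psih=\varphi(S)$, where
$$
\varphi(A)=A+{1\over2}\sum_{i\geq1}\binom{1/2}{i}m^{-i}A^{1-2i}.
$$
On the ball, $\|A^{-1}\|\leq2/\lah$.
As $m\lah^2\geq\ep^{-2}$, the series converges uniformly for small $\ep$, and $\|\varphi(A)-A\|\leq C/(m\lah)$.

\medskip
{\it Step 3: the size of $\mu$ and $\Lambda-I_k$.}\ \ 
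Let $(\de,z)\in\Dc(\ep\lah)$, and let $\xi$ be real with $|\xi|^2\leq\sqrt m+8(j+1)$.
Then $|z|\leq C$, and both $T(z)$ and $\Psi=T(z)+\de$ are within $C\ep\lah$ of $T_0$.
Hence (\ref{eqn:data}) defines a complex data vector, holomorphic in $(\de,z)$, with $|y_a|\leq C(1+|\xi|)$.

The matrix $S$ is a quadratic polynomial in this vector.
Because $X^\top y=X_a^\top y_a$, the ordinary least squares coefficient has norm at most $C|y_a|/m$.
Expanding the residuals, and recalling that the bias corrections and $\hat a$ have coefficients of order $m^{-1}$, we obtain
$$
\|S-T(z)\|\leq C(1+|\xi|^2)/m.
$$
The assumptions on $j$ and $m\lah^2$ give $(1+|\xi|^2)/(m\lah)\leq C\ep$.
For small $\ep$, the matrices $\Psi$, $S$ and $\Psih=\varphi(S)$ therefore lie in the ball of Step 2, and
\begin{equation}
\tau:={\|\Psih-\Psi\|\over\lah}\leq C\Big\{{\|\de\|\over\lah}+{1+|\xi|^2\over m\lah}+{1\over m\lah^2}\Big\}\leq C\ep.
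\label{eqn:tau}
\end{equation}
The Lipschitz constant of $A\mapsto\thh_a(A)$ is at most $C(|y_a|+|y|/\sqrt m)$, so $|d|\leq C\tau\lah(1+|\xi|)$.
It follows that $\mu$ and $\Lambda$ are holomorphic in $(\de,z)$, with
$$
|\mu|\leq C\tau(1+|\xi|),\qquad \|\Lambda-I_k\|\leq C\tau.
$$

\medskip
{\it Step 4: the four bounds.}\ \ 
For small $\ep$, formula (\ref{eqn:Pi}) now gives the holomorphic extensions, and $e^{C|\mu|^2}\leq Ce^{|\xi|^2/8}$.
Integrating the derivatives of $\Phi$ along the segment from $(x,0,I_k)$ yields
\begin{equation}
|\Phi-(1-\al)|+|\partial\Phi/\partial q-f|\leq C\{|q-x|+\tau(1+|\xi|)\}e^{|\xi|^2/8}.
\label{eqn:Phi}
\end{equation}
We also have
\begin{equation}
E\big[e^{|\xi|^2/8}1\{|\xi|^2>\sqrt m+8j\}\big]\leq e^{-\sqrt m/4-2j}E\big[e^{3|\xi|^2/8}\big]\leq C4^{-j}/m.
\label{eqn:tail}
\end{equation}
By (\ref{eqn:Pi})-(\ref{eqn:tail}), the first two quantities in the lemma are at most $C(\ep+m^{-1})$.
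This gives the first two bounds for small $\ep$ and large $m$.
The third bound follows from (\ref{eqn:tail}).
Finally, at $\de=0$, (\ref{eqn:tau}) gives $\tau\leq C(1+|\xi|^2)/(m\lah^2)$.
The fourth bound then follows from (\ref{eqn:Phi}) with $q=x$, together with (\ref{eqn:tail}).
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:iter}}

Here the constants may depend on $\ep$, but not on $\gamma$.
Let $r_0=\ep\lah$ and $\nu=m\lah^2$, and let $\|U\|_r$ be the supremum of $|U|$ on $\Dc(r)$.
Since $J\geq1$, we have $1/\gamma\leq\nu\leq4L^2m$.
For $\gamma\leq\ep^2$, Lemma \ref{lem:hol} applies to all $j\leq J$.

\medskip
The Schwarz lemma in the variable $\de_l$ gives
\begin{equation}
\|\Delta_lU\|_r\leq2\|U\|_r/r,
\label{eqn:schwarz}
\end{equation}
with no loss of domain.
At each point of $\Dc(r_0)$, the $l$-th term of the sum in (\ref{eqn:R}) is a directional derivative of $\Delta_lU$.
The $z$-component of the direction is $\Sigma Q_lz$, and its $\de$-components are $-2z^\top Q_{l'}\Sigma Q_lz$.
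All these have norm at most $C$.
Cauchy's estimate on the complex line in this direction gives
\begin{equation}
\|\Rc U\|_{r'}\leq{C\over mr_0(r-r')}\|U\|_r,\qquad r_0/4\leq r'<r\leq r_0.
\label{eqn:cauchy}
\end{equation}
The constant does not depend on the dimension $n$.

\medskip
Let $r_j=\{1/2-(j-1)/(4J)\}r_0$ for $1\leq j\leq J$, and put $n_j=\|U_j\|_{r_j}$.
Lemma \ref{lem:hol} gives $n_0\leq1$ and $|U_0(0,z)|\leq C/\nu$.
Since $f(q_{j+1}-q_j)=-U_j(0,z)$, the recursion can be written as
$$
U_{j+1}=(\Pi_{j+1}-\Pi_j)(q_{j+1};\de,z)+\int_{q_j}^{q_{j+1}}\Big({\partial\Pi_j\over\partial q}-f\Big)dq-\Rc U_j.
$$
As long as $q_j$ and $q_{j+1}$ are within $\ep$ of $x$, it follows that
$$
|U_{j+1}|\leq C4^{-j}/m+|U_j(0,z)|/4+|\Rc U_j|.
$$
For $j=0$, (\ref{eqn:cauchy}) with $r-r'=r_0/2$ gives $n_1\leq C/\nu$.
For $1\leq j<J$, the factor in (\ref{eqn:cauchy}) is $4CJ/(\ep^2\nu)\leq4C\gamma/\ep^2$, which is at most $1/4$ for small $\gamma$.
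Thus
$$
n_{j+1}\leq n_j/2+C4^{-j}/m,
$$
and therefore $n_j\leq C2^{-j}/\nu$.

At each stage, the bounds already obtained give
$$
|q_{j+1}-x|\leq f^{-1}\sum_{i\leq j}|U_i(0,z)|\leq C/\nu\leq C\gamma.
$$
This is less than $\ep$ for small $\gamma$, so the induction continues up to $J$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

Lemma \ref{lem:iter} gives $|\hat h|\leq\ep/x\leq1/2$.
Let $N=\lfloor\gamma m\la^2/4\rfloor$.
If $N=0$, the remaining assertions hold trivially for large $C$, so we assume $N\geq1$.

\medskip
Let $\chi_0:\mathbb{R}^p\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^p$ and compactly supported in $(-1,1)^p$.
With $\de=\Psi-T(z)$, put
$$
\chi(z)=\chi_0\Big({8k\de\over\ep\la}\Big).
$$
On the support of $\chi$, we have $\|\de\|\leq\la/8$.
Hence, on this support,
$$
T(z)\in\Pc_{2L},\qquad \la(T(z))\geq\la/2,\qquad N(z)\geq N,\qquad \max_l|\de_l|<\ep\la(T(z))/4.
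$$
The support is therefore compact, and Lemmas \ref{lem:hol} and \ref{lem:iter} apply with any of its points as $z_0$.
By (\ref{eqn:bern}),
\begin{equation}
P(\chi<1)\leq Ce^{-cm\la^2}.
\label{eqn:bad}
\end{equation}
Lemma \ref{lem:iter} gives $|\hat h|\leq C/(m\la^2)$ on the support, which proves the assertion about $\hat h$.

\medskip
On the support, we also have $|q_{N(z)}(z)-q_N(z)|\leq C2^{-N}$.
The derivative $\partial\Pi_N/\partial q$ is bounded, and the truncation in $\Pi_N$ removes probability at most $C4^{-N}$ by (\ref{eqn:tail}).
Consequently,
\begin{equation}
\Big|\err(CR^*;\be,\Psi)-E\big[\chi\{\Pi_N(q_N;\de,z)-(1-\al)\}\big]\Big|\leq P(\chi<1)+C2^{-N}.
\label{eqn:red}
\end{equation}
Summing (\ref{eqn:rec}) over $j$ gives the identity
\begin{equation}
\Pi_N(q_N;\de,z)-(1-\al)=U_N+\sum_{j=0}^{N-1}\{U_j-U_j(0,z)+\Rc U_j\}.
\label{eqn:tele}
\end{equation}
Apply (\ref{eqn:stein}) to $g(z)=\chi(z)\,(\Delta_lU_j)(\Psi-T(z),z)$ and sum over $l$.
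This yields
$$
E\big[\chi\{U_j-U_j(0,z)+\Rc U_j\}\big]=-{1\over m}\sum_{l=1}^pE\big[(\Delta_lU_j)\{\Sigma(\Psi)Q_lz\}^\top\nabla\chi\big].
$$
By (\ref{eqn:schwarz}) and Lemma \ref{lem:iter}, $|\Delta_lU_j|\leq C2^{-j}/\la$ on the support of $\chi$.
Moreover, $|\nabla\chi|\leq C/\la$, and $\nabla\chi=0$ where $\chi=1$.
The right-hand side is thus at most $C2^{-j}P(\chi<1)/(m\la^2)$ in absolute value.

Since $|U_N|\leq C2^{-N}$ and $m\la^2\geq4/\gamma$, equations (\ref{eqn:bad})-(\ref{eqn:tele}) give
$$
|\err(CR^*;\be,\Psi)|\leq C\{P(\chi<1)+2^{-N}\}\leq Ce^{-cm\la^2}.
$$
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\nu=m\la^2\geq1$.
Let $M\geq1$ be a constant to be chosen, and put $\la_0=\min(M^{-3},{\underline d}/6,L)$.
Until $M$ is fixed, the other constants do not depend on it.

\medskip
{\it The case $\la\leq\la_0$.}\ \ 
Let $\la\leq t\leq2\la$, so that $\Psi_t\in\Pc_{2L}$.
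Consider the event ${\cal G}_t$ on which
\begin{align*}
\|\Psih-\Psi_t\|&\leq M\la, & |\beh(\Psi_t)-\be|&\leq M\la,\\
|y_a-X_a\be|&\leq M\sqrt\nu, & |y-X\be|&\leq C\sqrt m.
\end{align*}
Since $M\la\leq1$, condition (E) and the normal tail bounds give $P_{\be,\Psi_t}({\cal G}_t^c)\leq Ce^{-cM^2\nu}$.

On bounded nonnegative-definite matrices, the Lipschitz constant of $A\mapsto\beh(A)$ is at most $C|y-X\be|/\sqrt m$.
Hence, on ${\cal G}_t$,
$$
|\beh(\Psih)-\be|\leq CM\la,\qquad |\Psih u|\leq3M\la,\qquad u^\top H_a(\Psih)u\leq u^\top\Psih u+C/m\leq CM\la.
$$
We combine these bounds with the identity
\begin{equation}
\thh_a(\Psih)-X_a\be=\Psih(\Psih+D_a)^{-1}(y_a-X_a\be)+J_a(\Psih)\{\beh(\Psih)-\be\}.
\label{eqn:center}
\end{equation}
If ${\cal G}_t$ occurs and $\theta_a\in R\subset CR(B)$, then
\begin{align*}
|u^\top v_a|&\leq|u^\top\{\thh_a(\Psih)-X_a\be\}|+\{Bu^\top H_a(\Psih)u\}^{1/2}\\
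&\leq C\big(M^2\la\sqrt\nu+M\la+\sqrt{M\la}\big)\leq C_1\sqrt{M\la\nu},
\end{align*}
where the last step uses $M^3\la\leq1$ and $\nu\geq1$.

Take $w=C_1\sqrt{M\la\nu}$ in Proposition \ref{prp:any}.
The probability appearing there is at most $P_{\be,\Psi_t}({\cal G}_t^c)$, so that
$$
\max_{\la\leq t\leq(1+\rho)\la}|\err(R;\be,\Psi_t)|\geq e^{-CM\nu}-Ce^{-cM^2\nu}.
$$
Fix $M$ so large that the right-hand side is at least $e^{-CM\nu}/2$ for all $\nu\geq1$.
Since $\Psi\leq\Psi_t\leq(1+\rho)\Psi$ for these $t$, the theorem follows in this case.

\medskip
{\it The case $\la_0<\la\leq L$.}\ \ 
Let $m\geq\la_0^{-2}$.
The first case, applied to $\Psi_{\la_0}$ with the same $u$, gives a point $t_0\in[\la_0,2\la_0]$ with $|\err(R;\be,\Psi_{t_0})|\geq e^{-Cm}$.
In the notation of the proof of Proposition \ref{prp:any},
$$
\err(R;\be,\Psi_t)=\int_{-\infty}^\infty(2\pi t)^{-1/2}e^{-\zeta^2/(2t)}\pi(\zeta,t)\,d\zeta-(1-\al).
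$$
By (\ref{eqn:L1}), the function $g(t)=\err(R;\be,\Psi_{\la t})$ extends holomorphically to the sector
\begin{equation}
G=\{t:\ 0<|t|<3,\ |\arg t|<\pi/3\},
\label{eqn:sector}
\end{equation}
where it is bounded by $e^{Cm}$.
The point $t_0/\la$ lies in the fixed compact set $G_0=[\la_0/L,2]$.
Thus (\ref{eqn:two}) with $I=[1,1+\rho]$ gives $\sup_I|g|\geq e^{-Cm}$.
Since $m\leq\nu/\la_0^2$, the proof is complete.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:floor}}

Write $e(t)=\err(R;\be,t\Psi)$, $I=[1,1+\rho]$ and $\eta=\max_I|e|\leq1$.
Let $t_0=m^{-2/3}$.

\medskip
Under $t_0\Psi$, Lemma \ref{lem:dev} shows that $S$ and $\Psih$ are $O_p(m^{-1/2})$.
Since $\hat b_i\geq1/m$, formula (\ref{eqn:Psih}) gives $\|\Psih^{-1}\|=O_p(m^{1/2})$.
Therefore
$$
H_a(\Psih)^{-1}\leq\Psih^{-1}+D_a^{-1}=O_p(m^{1/2}).
$$
By (\ref{eqn:center}), $\thh_a(\Psih)-X_a\be=O_p(m^{-1/2})$, while $v_a=O_p(m^{-1/3})$.
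The squared Mahalanobis distance from $\theta_a$ to the EBLUP is thus $O_p(m^{-1/6})$, and its distribution does not depend on $\be$.
As $R\supset CR(b)$, we obtain $e(t_0)\geq\al/2$ for $m\geq m_0$.

\medskip
Apply Lemma \ref{lem:gauss} to (\ref{eqn:cond}) with $\Sigma_0=D$ and $\Sigma_1=(I_m-\iota\iota^\top)\otimes\Psi$, and apply (\ref{eqn:L1}) to the density of $v_a$.
This shows that $e$ is holomorphic for $\re t>0$, and that
$$
|e(t)|\leq(2^{k/2}+1)\exp(C_2m|t|^2)\quad\text{for }|\arg t|\leq\pi/3,\qquad C_2=k\|\Psi\|^2/{\underline d}^2.
$$
Let $g(t)=e(t)\exp(2C_2mt^2)$ on the sector $G$ in (\ref{eqn:sector}).
On the two straight sides of $G$, we have $\re(t^2)=-|t|^2/2$, so $|g|\leq C$ there.
On the circular arc, $|g|\leq e^{Cm}$, and on $I$, $|g|\leq\eta e^{Cm}$.

Let $\omega_1$ and $\omega_2$ be the harmonic measures at $t_0$ of the arc and of $I$, relative to $G\setminus I$.
Since $\log|g|$ is subharmonic and bounded above,
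\begin{equation}
\log(\al/2)\leq\log|g(t_0)|\leq C+Cm(\omega_1+\omega_2)+\omega_2\log\eta.
\label{eqn:harm}
\end{equation}
The map $t\mapsto t^{3/2}$ takes $G\setminus I$ onto a fixed half-disc with a slit.
There, both harmonic measures are positive harmonic functions which vanish on the diameter near the origin.
By reflection and Hopf's lemma, they have finite positive normal derivatives at the origin.
As $t_0^{3/2}=1/m$, it follows that $c/m\leq\omega_1,\omega_2\leq C/m$.
Substituting this into (\ref{eqn:harm}) gives $\log\eta\geq-Cm$.
\hfill$\Box$

\end{document}
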